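# Bounds on the number of trial points required by a covering step

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *covering step* of Bouchet, Audet and Bourdin makes the trial points of a direct search method dense in a ball of radius $r$ around each refined point. By volume, covering that ball at precision $\varepsilon$ in $\mathbb R^n$ takes at least $(r/\varepsilon)^n$ points. This paper studies the asymptotic factor by which a single sequence must exceed this bound when it serves all precisions. For the maximum norm, we prove that the best factor lies between $\lambda_n$ and $e$, where $\lambda_n$ is explicit and increases from $1/\ln 2$ to $2$. The lower bound also holds for the Euclidean norm, and a lower bound of $4/3$ holds for every norm. The upper bound is approached by covering oracles that evaluate one point per iteration, whereas the farthest-point oracle can cost $2^n$ with unfavorable tie-breaking. To our knowledge, both bounds improve those known for low-dispersion sequences in every dimension $n\ge2$. The exact factor remains open for $n\geq 2$.

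**Keywords:** derivative-free optimization, direct search, covering step, dispersion, lower bound.

## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be a possibly discontinuous function, known only through its values, in the problem

$$\underset{x\in\mathbb R^n}{\text{minimize}}\quad f(x).\tag{P}$$

Building on the revealing step of [1, 2], Bouchet, Audet and Bourdin [3] equip the direct search method with a *covering step*. At each iteration, this step evaluates a point within distance $r$ of the incumbent solution and far from the past trial points. The trial points then become dense in the ball of radius $r$ around each refined point, that is, each limit of incumbents along failed iterations with vanishing poll radii. Under mild assumptions on $f$, this density yields local optimality [3, Theorems 1 and 2].

The cost of this guarantee is estimated in [3, Section 4.3] by the *volume bound*: precision $\varepsilon$ requires at least $(r/\varepsilon)^n$ trial points. For the maximum norm, a grid attains this bound whenever $r/\varepsilon$ is an integer. However, a covering step does not know the precision at which it will be stopped, and every point it has evaluated counts at all finer precisions. We denote by $\Theta$ the smallest asymptotic factor over the volume bound that one sequence can guarantee (Definition 1).

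For the maximum norm, determining $\Theta$ is the problem of optimal *low-dispersion sequences* [12, Chapter 6]. Niederreiter [11] proved that $\Theta=1/\ln2$ when $n=1$, a constant that goes back to de Bruijn and Erdős [4]. For $n\ge2$, the best bounds we know of are those of Larcher [10] and Niederreiter [12, Chapter 6], which read respectively

$$\frac{n-1}{n\,(2^{(n-1)/n}-1)}\ \le\ \Theta\ \le\ \Big(\frac1{\ln 2}\Big)^n.\tag{1}$$

The left side tends to $1$, while the right side grows exponentially. Farthest-point selection, the baseline scheme of [3], is optimal up to a factor $2$ on the precision [7, 13]. This allows a factor $2^n$ on the number of points.

This paper pursues two goals. The first is to show that no covering step attains the volume bound asymptotically, even in large dimension. Theorem 1 gives $\Theta\ge4/3$ for every norm, and $\Theta\ge 2-\frac2{n+2}$ for the maximum and Euclidean norms. The second is to show that the price of serving all precisions does not grow with the dimension. Theorem 2 builds covering oracles, in the sense of [3], whose cost approaches $e$ times that of the best covering designed for one precision. For the maximum norm, these results confine $\Theta$ to $[2-\frac2{n+2},\,e]$.

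Section 2 states the two theorems, and Sections 3 and 4 prove them. Section 5 compares them with earlier work, and Section 6 lists their limitations. Appendix A proves an auxiliary result.

**Notation.** We fix a norm $\|\cdot\|$ on $\mathbb R^n$. The closed ball of center $x$ and radius $s$ is $\bar{\mathcal B}_s(x)$, and $\bar{\mathcal B}_s\triangleq\bar{\mathcal B}_s(0)$. The Lebesgue measure $\operatorname{vol}$ is normalized so that $\operatorname{vol}(\bar{\mathcal B}_s)=s^n$. A set $\mathcal S$ *$s$-covers* a set $\mathcal Q$ if $\mathcal Q\subseteq\mathcal S+\bar{\mathcal B}_s$. A set is *locally finite* if each ball contains finitely many of its points, and *periodic* if it is a finite union of translates of a full-rank lattice. We write $\#\mathcal S$ for the cardinality, $a_+\triangleq\max\{a,0\}$ and $\operatorname{dist}(y,\emptyset)\triangleq+\infty$.

## 2 Formal cost of a covering step and main results

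Fix a covering radius $r>0$. For $x\in\mathbb R^n$ and $\mathcal S\subseteq\mathbb R^n$, the precision reached by $\mathcal S$ around $x$ is

$$h(x,\mathcal S)\triangleq\max_{y\in\bar{\mathcal B}_r(x)}\operatorname{dist}(y,\mathcal S).$$

**Definition 1** (cost of a sequence). Given $x^*\in\mathbb R^n$ and a sequence $(t^k)_{k\in\mathbb N}$ in $\mathbb R^n$, let $h_k\triangleq h(x^*,\{t^\ell:\ell<k\})$. The number of terms needed to $\varepsilon$-cover $\bar{\mathcal B}_r(x^*)$ is

$$N(\varepsilon)\triangleq\#\{k\in\mathbb N:h_k>\varepsilon\}.$$

The *cost* of the sequence is $\limsup_{\varepsilon\to0}N(\varepsilon)(\varepsilon/r)^n$. We denote by $\Theta$ the infimum of the costs of all sequences in $\bar{\mathcal B}_r(x^*)$.

The constant $\Theta$ depends only on the normed space. Its counterpart for a precision known in advance is the *covering density* $\vartheta$. This is the infimum of the number of points per unit volume among the periodic sets that $1$-cover $\mathbb R^n$. The smallest set that $\varepsilon$-covers $\bar{\mathcal B}_r$ has $(\vartheta+o(1))(r/\varepsilon)^n$ points [9, 14], so $\Theta\geq\vartheta$. For the maximum norm, $\vartheta=1$.

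Our lower bounds are the numbers $\lambda_n$ and $\mu_n$ given by

$$\frac1{\lambda_n}\triangleq\int_0^1\frac{n\,w^{n-1}}{1+w}\,dw,\qquad\frac1{\mu_n}\triangleq\int_0^1n\,w^{n-1}\Big(\frac{1+w}2\Big)^ndw.$$

After the substitution $u=w^n$, the two integrands decrease with $n$, to $1/2$ and $\sqrt u$ respectively. Hence $\lambda_n$ increases from $1/\ln2$ to $2$, and $\mu_n$ increases from $4/3$ to $3/2$. The inequality $\frac1{1+w}\le1-\frac w2$ on $[0,1]$ gives $\lambda_n\ge2-\frac2{n+2}$.

**Theorem 1.** *For every $x^*\in\mathbb R^n$, every sequence in $\mathbb R^n$ and every $0<\varepsilon<r/2$,*

$$\sup_{\varepsilon\le s\le2\varepsilon}N(s)\Big(\frac sr\Big)^n\ \ge\ \Big(1-\frac{2\varepsilon}r\Big)^n\times\begin{cases}\lambda_n&\text{for the maximum and Euclidean norms,}\\ \mu_n&\text{for every norm.}\end{cases}$$

The second theorem uses the oracles of [3, Definition 1], which we recall in the case where they return one direction.

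**Definition 2** (covering oracle and execution). A *covering oracle* maps each pair $(x,\mathcal S)$ to a direction $\mathbb O(x,\mathcal S)\in\bar{\mathcal B}_r$ in such a way that, for some constant $\beta\in{]0,1]}$ and all $x$ and $\mathcal S\ne\emptyset$,

$$\operatorname{dist}(x+\mathbb O(x,\mathcal S),\mathcal S)\ge\beta\,h(x,\mathcal S).$$

An *execution* of $\mathbb O$ is a sequence $(x^k,\mathcal H^k)_{k\in\mathbb N}$ of incumbents and histories such that $\mathcal H^{k+1}\supseteq\mathcal H^k\cup\{t^k\}$, where $t^k\triangleq x^k+\mathbb O(x^k,\mathcal H^k)$.

**Theorem 2.** *Let $\theta$ satisfy one of the following conditions:*

*a) $\theta>e\,\vartheta$;*

*b) the norm is the maximum norm and $\theta>2^{(n-1)/2}/\ln2$;*

*c) the norm is Euclidean, $n=2$ and $\theta>8\pi/(7\sqrt7\ln2)$.*

*Then there exist a covering oracle and $\eta>0$ such that every execution and every $x^*\in\mathbb R^n$ satisfy*

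$$\limsup_{\varepsilon\to0}\ \Big(\frac\varepsilon r\Big)^n\,\#\big\{k\in\mathbb N:\ \|x^k-x^*\|\le\eta\ \text{ and }\ h(x^k,\mathcal H^k)>\varepsilon\big\}\ \le\ \theta.$$

Letting $\varepsilon\to0$ in Theorem 1, and taking $x^k=x^*$ and $\mathcal H^k=\{t^\ell:\ell<k\}$ in Theorem 2, gives the following bounds.

**Corollary 1.** *For every norm, $\max\{\vartheta,\mu_n\}\le\Theta\le e\,\vartheta$. For the Euclidean plane, $1.629\le\Theta\le1.958$. For the maximum norm,*

$$\lambda_n\ \le\ \Theta\ \le\ \min\Big\{e,\ \frac{2^{(n-1)/2}}{\ln2}\Big\}.$$

**Remark 1.** Theorem 1 makes no assumption on how the points are chosen. It therefore applies to the list of all trial points of any algorithm, including those of the search and poll steps. It also shows that unfavorable precisions occur in every interval $[\varepsilon,2\varepsilon]$ with $\varepsilon$ small.

**Remark 2.** In Theorem 2, the incumbents and the additional trial points are arbitrary, so the bound holds around all refined points at once. The convergence results of [3] apply to the oracle, since it satisfies Definition 2. Moreover, in [3, Algorithm 2], the incumbent is at least as good as every point of the history. If $f$ is $L$-Lipschitz, then $h(x^k,\mathcal H^k)\le\varepsilon$ implies $f(x^k)\le\min f(\bar{\mathcal B}_r(x^k))+L\varepsilon$.

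## 3 Proof of Theorem 1

**Preliminary results.** The proof rests on the following observation. If the past points already reach a precision $h$ slightly larger than $\varepsilon$, then their balls of radius $\varepsilon$ cover most of the ball of radius $\varepsilon$ around the next point, wherever that point lies.

**Proposition 1.** *Let $\varepsilon<h<2\varepsilon$ and $\sigma\triangleq2\varepsilon-h$. If a finite set $\mathcal S$ $h$-covers $\bar{\mathcal B}_\sigma(t)$, then*

$$\operatorname{vol}\big(\bar{\mathcal B}_\varepsilon(t)\cap(\mathcal S+\bar{\mathcal B}_\varepsilon)\big)\ \ge\ \begin{cases}\sigma^n&\text{for the maximum and Euclidean norms,}\\(\varepsilon\sigma/h)^n&\text{for every norm.}\end{cases}$$

*Proof.* We may assume that $t=0$. The Euclidean case is proved in Appendix A.

*Maximum norm.* We begin in dimension one. Let $\mathcal T\subset\mathbb R$ be finite and let $a\ge b>0$ satisfy $a+b=2\varepsilon$. The interval $[x-a,x+a]$ meets $[-b,b]$ in a set of length $\min\{2b,(2\varepsilon-|x|)_+\}$. This set is an initial segment of $[-b,b]$ if $x\le0$, and a final segment if $x>0$. Let $\ell_-$ and $\ell_+$ be the largest values of $(2\varepsilon-|x|)_+$ over the nonpositive and the positive points of $\mathcal T$, or $0$ if there is no such point. Then

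$$\operatorname{length}\big([-b,b]\cap(\mathcal T+[-a,a])\big)=\min\{2b,\ \ell_-+\ell_+\}.\tag{2}$$

Since $\ell_-$ and $\ell_+$ do not depend on $(a,b)$, this length does not decrease when $(a,b)=(h,\sigma)$ is replaced by $(\varepsilon,\varepsilon)$.

We make this replacement one coordinate at a time. For $0\le i\le n$, let

$$\mathcal A_i\triangleq[-\varepsilon,\varepsilon]^i\times[-h,h]^{n-i},\qquad\mathcal Q_i\triangleq[-\varepsilon,\varepsilon]^i\times[-\sigma,\sigma]^{n-i},\qquad v_i\triangleq\operatorname{vol}\big(\mathcal Q_i\cap(\mathcal S+\mathcal A_i)\big).$$

A line parallel to the $i$-th axis meets $\mathcal Q_{i-1}$ if and only if it meets $\mathcal Q_i$. The same holds for $x+\mathcal A_{i-1}$ and $x+\mathcal A_i$, for each $x\in\mathcal S$. Applying (2) on each such line and integrating gives $v_i\ge v_{i-1}$. The assumption gives $v_0=\sigma^n$, and $v_n$ is the volume to be bounded.

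*Arbitrary norm.* We contract towards nearest points, as in Kneser's study of parallel sets [8]. Order $\mathcal S$, and let $\mathcal V_x$ be the set of points whose first nearest point in $\mathcal S$ is $x$. If $y\in\mathcal V_x$ and $y'$ lies on the segment $[x,y]$, then every $x'\in\mathcal S$ satisfies

$$\|y'-x'\|\ge\|y-x'\|-\|y-y'\|\ge\|y-x\|-\|y-y'\|=\|y'-x\|,$$

with strict inequality if $x'$ precedes $x$. Thus $y'\in\mathcal V_x$.

Define $T(y)\triangleq x+\frac\varepsilon h(y-x)$ for $y\in\mathcal V_x$. This map sends each $\mathcal V_x$ into itself, so it is injective and multiplies volumes by $(\varepsilon/h)^n$. If $y\in\mathcal V_x\cap\bar{\mathcal B}_\sigma$, then $\|y-x\|\le h$. Hence $\|T(y)-x\|\le\varepsilon$ and $\|T(y)\|\le\sigma+(h-\varepsilon)=\varepsilon$. Therefore $T(\bar{\mathcal B}_\sigma)\subseteq\bar{\mathcal B}_\varepsilon\cap(\mathcal S+\bar{\mathcal B}_\varepsilon)$. ∎

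**Proof of Theorem 1.** Let $A$ be the supremum in the statement. We may assume that $A$ is finite, so that $N(\varepsilon)$ is finite. For $k<N(\varepsilon)$, let $\mathcal S_k\triangleq\{t^\ell:\ell<k\}$ and

$$\mathcal E_k\triangleq\big(\bar{\mathcal B}_{r-2\varepsilon}(x^*)\cap\bar{\mathcal B}_\varepsilon(t^k)\big)\setminus(\mathcal S_k+\bar{\mathcal B}_\varepsilon).$$

The sequence $(h_k)$ is nonincreasing. Hence $h_k>\varepsilon$ exactly for $k<N(\varepsilon)$, and the sets $\mathcal E_k$ partition $\bar{\mathcal B}_{r-2\varepsilon}(x^*)$.

If $\mathcal E_k\ne\emptyset$, then $\bar{\mathcal B}_\varepsilon(t^k)\subseteq\bar{\mathcal B}_r(x^*)$. When moreover $h_k<2\varepsilon$, Proposition 1 applies with $\mathcal S=\mathcal S_k$, $t=t^k$ and $h=h_k$. When $h_k\ge2\varepsilon$, we use $\operatorname{vol}(\mathcal E_k)\le\varepsilon^n$.

For the maximum and Euclidean norms, we obtain in all cases

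$$\operatorname{vol}(\mathcal E_k)\le\varepsilon^n-(2\varepsilon-h_k)_+^n=\int_\varepsilon^{2\varepsilon}n(2\varepsilon-s)^{n-1}\,\mathbf 1_{\{s<h_k\}}\,ds.$$

For $s\ge\varepsilon$, exactly $N(s)$ indices $k<N(\varepsilon)$ satisfy $s<h_k$. Summing over $k$ gives

$$(r-2\varepsilon)^n\le\int_\varepsilon^{2\varepsilon}n(2\varepsilon-s)^{n-1}N(s)\,ds\le A\,r^n\int_\varepsilon^{2\varepsilon}\frac{n(2\varepsilon-s)^{n-1}}{s^n}\,ds=\frac{A\,r^n}{\lambda_n},$$

where the last equality uses the substitution $s=2\varepsilon/(1+w)$.

For an arbitrary norm, we obtain instead

$$\operatorname{vol}(\mathcal E_k)\le\varepsilon^n\Big(1-\Big(\frac{2\varepsilon}{h_k}-1\Big)_+^n\Big)=\varepsilon^n\int_0^1n\,w^{n-1}\,\mathbf 1_{\{2\varepsilon/(1+w)<h_k\}}\,dw.$$

The same summation gives

$$(r-2\varepsilon)^n\le\varepsilon^n\int_0^1n\,w^{n-1}N\Big(\frac{2\varepsilon}{1+w}\Big)\,dw\le\frac{A\,r^n}{\mu_n}.\qquad∎$$

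## 4 Construction of the covering oracle and proof of Theorem 2

Section 4.1 builds nested coverings for a geometric sequence of precisions. Section 4.2 combines them into a family that is economical at every small precision. Section 4.3 derives the oracle from that family.

### 4.1 Nested coverings for a geometric sequence of precisions

**Definition 3** (ladder). A *ladder* of ratio $\Lambda>1$ and density $D$ is a sequence $\Gamma_0\subseteq\Gamma_1\subseteq\cdots$ of locally finite sets such that $\Gamma_j$ $\Lambda^{-j/n}$-covers $\mathbb R^n$ for each $j$, and

$$\limsup_{j\to\infty}\Lambda^{-j}\,\#(\Gamma_j\cap\mathcal Q)\le D\operatorname{vol}(\mathcal Q)$$

for every compact convex set $\mathcal Q$. The *value* of the ladder is $D(\Lambda-1)/\ln\Lambda$.

**Proposition 2.** *In each case of Theorem 2, some ladder has value less than $\theta$.*

*Proof.* If a periodic set $\Gamma$ has $d$ points per unit volume, then Riemann sums give $s^n\,\#(s\Gamma\cap\mathcal Q)\to d\operatorname{vol}(\mathcal Q)$ as $s\to0$, for every compact convex $\mathcal Q$.

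a) Choose a periodic set $\Gamma$ that $1$-covers $\mathbb R^n$ with $d<\theta/e$, and let $\Gamma_j\triangleq\bigcup_{i=0}^je^{-i/n}\Gamma$. Summing a geometric series shows that this is a ladder with $\Lambda=e$ and $D=de/(e-1)$. Its value is $de<\theta$.

b) Let $\Gamma_j\triangleq\prod_{i=1}^n2^{1-m(i,j)/n}\mathbb Z$, where $m(i,j)$ is the integer of $[j,j+n-1]$ congruent to $i$ modulo $n$. Passing from $j$ to $j+1$ halves the largest spacing and keeps the others, so these lattices are nested. The largest spacing is $2\cdot2^{-j/n}$, and a cell has normalized volume $2^{-j-(n-1)/2}$. This is a ladder with $\Lambda=2$ and $D=2^{(n-1)/2}$.

c) Identify $\mathbb R^2$ with $\mathbb C$, and let $\xi\triangleq(1+\mathrm i\sqrt7)/2$ and $\Gamma\triangleq\mathbb Z+\xi\mathbb Z$. We have $|\xi|^2=2$, and $\xi^2=\xi-2$ gives $\xi\Gamma\subset\Gamma$. The plane is tiled by triangles with vertices in $\Gamma$ and sides $1,\sqrt2,\sqrt2$. Their circumradius is $2/\sqrt7$, so $\Gamma$ $(2/\sqrt7)$-covers the plane. A cell of $\Gamma$ has area $\sqrt7/2$. Hence $\Gamma_j\triangleq\frac{\sqrt7}2\xi^{-j}\Gamma$ is a ladder with $\Lambda=2$ and $D=8\pi/(7\sqrt7)$. ∎

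### 4.2 Nested coverings for all precisions

A ladder is most wasteful just after it moves to a finer level. We therefore let different regions of space change level at different precisions. The same averaging over shifts of a geometric progression gives the ratio $e$ in randomized online bidding [5]. Here the position in space replaces the random shift.

**Proposition 3.** *If some ladder has value less than $\theta'$, then there are locally finite sets $(\mathcal P(\varepsilon))_{\varepsilon>0}$ such that*

*a) $\mathcal P(\varepsilon)\subseteq\mathcal P(\varepsilon')$ whenever $\varepsilon'\le\varepsilon$;*

*b) $\mathcal P(\varepsilon)$ $\varepsilon$-covers $\mathbb R^n$;*

*c) $\limsup_{\varepsilon\to0}\varepsilon^n\,\#(\mathcal P(\varepsilon)\cap\bar{\mathcal B}_R(x))\le\theta'R^n$ for all $x\in\mathbb R^n$ and $R\ge r$.*

*Proof.* Since $\int_0^1\Lambda^u\,du=(\Lambda-1)/\ln\Lambda$, we can fix an integer $q\ge2$ such that

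$$D\,\frac{q+3}{q^2}\sum_{i=1}^q\Lambda^{i/q}\le\theta'.\tag{3}$$

For $\omega>0$, divide space into the slabs $\{y:i\omega\le y_1\le(i+1)\omega\}$, with $i\in\mathbb Z$, and group them into $q^2$ classes according to $i$ modulo $q^2$. Translation by $\omega$ along the first axis permutes the classes cyclically. A translation by at most $q^2\omega$ along this axis changes a ball of radius at least $r$ by a fraction of its volume that tends to $0$ with $\omega$, uniformly over these balls. So the fraction of such a ball occupied by each class tends uniformly to $1/q^2$.

For $0\le p<q$, let $\mathcal C_p$ be the union of the classes $pq,\dots,pq+q-1$. Let $\mathcal C_p^+$ be the union of $\mathcal C_p$ and its two adjacent classes. Fix $\omega$ small enough that

$$\operatorname{vol}(\mathcal C_p^+\cap\bar{\mathcal B}_R(x))\le\frac{q+3}{q^2}R^n\qquad\text{for all }p,\text{ all }x\text{ and all }R\ge r.\tag{4}$$

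Choose $\zeta>0$ such that $\mathcal C_p+\bar{\mathcal B}_\zeta\subseteq\mathcal C_p^+$ for all $p$, and a lattice $\mathcal P_0$ that $\zeta$-covers $\mathbb R^n$. Let $j_p(\varepsilon)$ be the least $j\in\mathbb N$ such that $\Lambda^{j+p/q}\ge\varepsilon^{-n}$, and set

$$\mathcal P(\varepsilon)\triangleq\mathcal P_0\cup\bigcup_{p=0}^{q-1}\Big(\mathcal C_p^+\cap\Lambda^{-p/(qn)}\,\Gamma_{j_p(\varepsilon)}\Big).$$

Claim a) holds because the sets $\Gamma_j$ are nested.

Claim b) follows from $\mathcal P_0$ when $\varepsilon\ge\zeta$. When $\varepsilon<\zeta$, each point of $\mathcal C_p$ is within $\varepsilon$ of a point of $\Lambda^{-p/(qn)}\Gamma_{j_p(\varepsilon)}$, and the latter lies in $\mathcal C_p^+$. The sets $\mathcal C_p$ cover $\mathbb R^n$, so b) holds.

For c), note that $\mathcal C_p^+\cap\bar{\mathcal B}_R(x)$ is a finite union of compact convex sets with disjoint interiors. Definition 3 and (4) give, as $\varepsilon\to0$,

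$$\#(\mathcal P(\varepsilon)\cap\bar{\mathcal B}_R(x))\le O(1)+\Big(D\,\frac{q+3}{q^2}R^n+o(1)\Big)\sum_{p=0}^{q-1}\Lambda^{j_p(\varepsilon)+p/q}.$$

For small $\varepsilon$, the exponents in this sum are the $q$ smallest multiples of $1/q$ that are at least $\log_\Lambda(\varepsilon^{-n})$. The sum is thus at most $\varepsilon^{-n}\sum_{i=1}^q\Lambda^{i/q}$, and (3) concludes the proof. ∎

### 4.3 Rounding the farthest point

Given $\beta\in{]0,1[}$ and a family from Proposition 3, the oracle proceeds as follows. Ties are broken lexicographically.

> **Algorithm 1.** Computation of $\mathbb O(x,\mathcal S)$.
>
> 1. Set $h\triangleq h(x,\mathcal S)$. If $h\in\{0,+\infty\}$, return $0$.
> 2. Choose $y\in\bar{\mathcal B}_r(x)$ with $\operatorname{dist}(y,\mathcal S)=h$.
> 3. Choose a point $z$ of $\mathcal P((1-\beta)h)$ nearest to $y$.
> 4. If $z\in\bar{\mathcal B}_r(x)$, return $z-x$. Otherwise, return $y-x$.

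We have $\|z-y\|\le(1-\beta)h$, hence $\operatorname{dist}(z,\mathcal S)\ge\beta h$. So Algorithm 1 defines a covering oracle.

**Proof of Theorem 2.** By Proposition 2, we may apply Proposition 3 with some $\theta'<\theta$. Choose $\beta\in{]0,1[}$ and $\eta\in{]0,r/3[}$ small enough that

$$\theta'\Big(\frac{r+\eta}{1-\beta}\Big)^n+2^n\big((r+2\eta)^n-(r-3\eta)^n\big)\le\theta\,r^n.\tag{5}$$

Consider an execution of the resulting oracle, a point $x^*$ and $\varepsilon<\eta$. Write $h^k\triangleq h(x^k,\mathcal H^k)$, and call $k$ *counted* if $\|x^k-x^*\|\le\eta$ and $h^k>\varepsilon$. Every counted $k$ satisfies $t^k\in\bar{\mathcal B}_{r+\eta}(x^*)$. At most one iteration has an empty history, and the other counted iterations form three groups.

*First group: $t^k$ is the rounded point $z$.* Then $t^k\in\mathcal P((1-\beta)\varepsilon)$, by Proposition 3.a). These points are distinct, because each is at positive distance from a history that contains the earlier ones. By Proposition 3.c), their number is at most

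$$\Big(\theta'\Big(\frac{r+\eta}{1-\beta}\Big)^n+o(1)\Big)\varepsilon^{-n}.$$

*Second group: $z$ is rejected and $h^k>\eta$.* Here $\operatorname{dist}(t^k,\mathcal H^k)=h^k$, so these points are more than $\eta$ apart. By volume, there are at most $(3+2r/\eta)^n$ of them, a number independent of $\varepsilon$.

*Third group: $z$ is rejected and $h^k\le\eta$.* These points are more than $\varepsilon$ apart. The rejection of $z$ gives $\|t^k-x^k\|>r-h^k$, so $\|t^k-x^*\|>r-2\eta$. The balls $\bar{\mathcal B}_{\varepsilon/2}(t^k)$ are therefore disjoint and contained in $\bar{\mathcal B}_{r+2\eta}(x^*)\setminus\bar{\mathcal B}_{r-3\eta}(x^*)$. Their number is at most

$$2^n\big((r+2\eta)^n-(r-3\eta)^n\big)\varepsilon^{-n}.$$

Adding the three bounds and using (5) proves the theorem. ∎

## 5 Discussion on the bounds

### 5.1 Comparison with the farthest-point oracle

The baseline oracle of [3, Section 4.3] selects a farthest point without rounding it. With a fixed incumbent, the points it selects before reaching precision $\varepsilon$ are more than $\varepsilon$ apart. Hence $N(\varepsilon)\le(1+2r/\varepsilon)^n$, and its cost is at most $2^n$. The classical dyadic grids show that this value can be reached.

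**Example 1.** Use the maximum norm, and let the incumbent stay at $0$, as happens when $f=\|\cdot\|$ and $x^0=0$. For $j\ge-1$, let $\mathcal G_j\triangleq2^{-j}r\mathbb Z^n\cap\bar{\mathcal B}_r$, so that $\mathcal G_{-1}=\{0\}$. If $\mathcal G_{j-1}\subseteq\mathcal H\subsetneq\mathcal G_j$, then $\mathcal H$ $2^{-j}r$-covers $\bar{\mathcal B}_r$, and each point of $\mathcal G_j\setminus\mathcal H$ is at distance at least $2^{-j}r$ from $\mathcal H$. Each such point is thus a farthest point, and the oracle may complete the grids one after the other. In that case, $N(\varepsilon)\ge(2^{j+1}+1)^n$ for all $\varepsilon<2^{-j}r$, so the cost equals $2^n$.

This example depends on how ties are broken. By contrast, the proof of Theorem 2 is valid for any tie-breaking rule.

### 5.2 Comparison with known covering constants

The literature on dispersion uses the cube $[0,1]^n$ with the maximum norm. It studies the infimum $c_n$ of $\limsup_kk^{1/n}h_k$ over all sequences. Since $N(\varepsilon)>k$ if and only if $h_k>\varepsilon$, we have $c_n=\frac12\Theta^{1/n}$. The bounds (1) leave $c_n$ asymptotically anywhere between $1/2$ and $1/\ln4\approx0.72$. Corollary 1 gives

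$$\frac12+\frac{\ln2-o(1)}{2n}\ \le\ c_n\ \le\ \frac12+\frac{1+o(1)}{2n}.$$

This determines the limit of $c_n$ and the order of its convergence. It also shows that $c_n<1/\ln4$ for every $n\ge2$, because $\sqrt2<1/\ln2$. For $n=1$, the two bounds of Corollary 1 coincide and recover the value of [11].

For the Euclidean norm, $\vartheta\ge(e^{-3/2}+o(1))\,n$ by [6]. For every norm and $n\ge3$, $\vartheta\le n\ln n+n\ln\ln n+5n$ by [14]. In large Euclidean dimension, the bound $\Theta\ge\vartheta$ is therefore stronger than Theorem 1, and Theorem 2 shows that it is tight up to the factor $e$. In the Euclidean plane, $\vartheta=2\pi/\sqrt{27}\approx1.209$, so Theorem 1 is the stronger bound.

## 6 General comments and open questions

The exact value of $\Theta$ is not determined here for any $n\ge2$. For the maximum norm, we do not know whether $\Theta$ converges as $n$ grows, nor whether either end of $[2,e]$ is sharp. We also do not know whether the bound $\sigma^n$ of Proposition 1 holds for all norms. If it does, then $\lambda_n$ is a lower bound in every normed space.

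Theorem 2 is asymptotic in $\varepsilon$ for fixed $n$, and it counts evaluations of $f$ only. Algorithm 1 still computes a farthest point. The count applies to [3, Algorithm 2] and to the sufficient decrease-based variant of [3, Algorithm 1]. It does not account for the additional rounding made by the mesh-based variant.

For a fixed ball and the maximum norm, plain doubling gives a bound at every precision. For $j=0,1,\dots$, list the centers of a subdivision of the cube into $\lfloor2^{j/n}\rfloor^n$ equal subcubes. Precision $\varepsilon$ is reached by the end of the first stage $J$ with $2^J\ge\lceil r/\varepsilon\rceil^n$. Hence $N(\varepsilon)<2^{J+1}<4\lceil r/\varepsilon\rceil^n$.

Table 1 collects the bounds for the maximum norm.

| | $n=1$ | $n=2$ | $n=3$ | $n=10$ | $n\to\infty$ |
|---|---|---|---|---|---|
| Volume bound | 1 | 1 | 1 | 1 | 1 |
| Earlier lower bound | 1.442 | 1.207 | 1.134 | 1.039 | 1 |
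| **Lower bound, Theorem 1** | 1.442 | 1.629 | 1.725 | 1.905 | 2 |
| **Upper bound, Theorem 2** | 1.443 | 2.041 | $e$ | $e$ | $e$ |
| Earlier upper bound | 1.443 | 2.082 | 3.003 | 39.07 | $+\infty$ |
| Farthest point, Example 1 | 2 | 4 | 8 | 1024 | $+\infty$ |

*Table 1: Bounds on $\Theta$ for the maximum norm. Lower bounds are rounded down and upper bounds are rounded up.*

## Appendix A. Proof of Proposition 1 for the Euclidean norm

For $n=1$, the Euclidean norm is the maximum norm, so let $n\ge2$ and $t=0$. For $a\ge b>0$, let $V(a,b)$ be the usual Lebesgue measure of $\bar{\mathcal B}_b\cap(\mathcal S+\bar{\mathcal B}_a)$. By assumption, $V(h,\sigma)$ is the measure of $\bar{\mathcal B}_\sigma$. Since $V$ is continuous, it suffices to prove that $s\mapsto V(\varepsilon+s,\varepsilon-s)$ is nonincreasing on $]0,\varepsilon[$.

For $x\in\mathcal S$, define

$$\mathcal Z_x(a,b)\triangleq\{z:\ \|z\|<b,\ \ \|z-x\|=a,\ \ \|z-x'\|>a\ \text{ for all }x'\in\mathcal S\setminus\{x\}\},$$

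and let $\mathcal W(a,b)\triangleq\{w:\|w\|=b,\ \operatorname{dist}(w,\mathcal S)<a\}$. Polar coordinates around each $x$ within its Voronoi cell, and around the origin, give respectively

$$V(a,b)=\int_0^a\sum_{x\in\mathcal S}\operatorname{area}\mathcal Z_x(s,b)\,ds=\int_0^b\operatorname{area}\mathcal W(a,s)\,ds.$$

A sphere meets a hyperplane or a different sphere in a set of zero area. By dominated convergence, the areas of $\mathcal Z_x(a,b)$ and $\mathcal W(a,b)$ are continuous on $\{a>b>0\}$. Thus $V$ is continuously differentiable there, and it remains to prove, for fixed $a>b>0$, that

$$\sum_{x\in\mathcal S}\operatorname{area}\mathcal Z_x\le\operatorname{area}\mathcal W.\tag{6}$$

The set $\mathcal Z_x$ is empty if $x=0$. For $x\ne0$ and $z\in\mathcal Z_x$, let $F_x(z)\triangleq z+\tau x$, where $\tau$ is the unique positive number such that $\|z+\tau x\|=b$. We prove (6) in two steps.

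*The map $F_x$ sends $\mathcal Z_x$ into $\mathcal W$ and does not decrease area.* Let $u\triangleq x/\|x\|$, and write $z=p+su$ with $p\perp u$. Then $\|p\|<b$. Set $a'\triangleq\sqrt{a^2-\|p\|^2}$ and $b'\triangleq\sqrt{b^2-\|p\|^2}$. We have $s=\|x\|\pm a'$ and $|s|<b'<a'$, so $s=\|x\|-a'$. Moreover $F_x(z)=p+b'u$. The inequalities $\|x\|-a'<b'<\|x\|+a'$ give $\|F_x(z)-x\|<a$, hence $F_x(z)\in\mathcal W$.

The sets $\mathcal Z_x$ and $F_x(\mathcal Z_x)$ are graphs over the same set of points $p$. Their area elements are $(a/a')\,dp$ and $(b/b')\,dp$, and $a/a'\le b/b'$ because $a>b$.

*The sets $F_x(\mathcal Z_x)$ are pairwise disjoint.* Suppose that $w=z+\tau x=z'+\tau'x'$, where $\|w\|=b$, $x\ne x'$, $z\in\mathcal Z_x$, $z'\in\mathcal Z_{x'}$ and $0<\tau\le\tau'$. Then

$$z-x'=\frac\tau{1+\tau}\,(z-x)+\frac1{1+\tau'}\,(z'-x')+\Big(\frac1{1+\tau}-\frac1{1+\tau'}\Big)w.$$

The right side is a convex combination of three vectors of norm at most $a$. Hence $\|z-x'\|\le a$, which contradicts $z\in\mathcal Z_x$.

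The two steps together give (6). ∎
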